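\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Algorithmic Separating Hyperplane Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalantari's algorithmic separating hyperplane theorem consists of a {\it distance duality}, which decides whether two compact convex sets $K,K'$ meet, and of iteration bounds for the {\it Triangle Algorithm} in three tasks: (1) to find a nearly common point; (2) to find a separating bisector; (3) to approximate the distance and the optimal supporting hyperplanes. We derive all of these from one expansion of a square. The duality follows without the Krein--Milman theorem. The three bounds are instances of a single estimate, proved in one paragraph: after $N$ steps toward pivots of strength $\lambda$, the two iterates are within $4\rho_*/(\lambda\sqrt N)$ of each other, where $\rho_*$ is the larger diameter. The starting pair, the choice of pivots and the order in which the sets are visited are arbitrary. The estimate replaces two geometric case analyses and two counting arguments, and it removes the logarithmic factor from the bound for the third task.
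\end{abstract}

{\bf Keywords:} Convex Sets, Separation, Distance Duality, Triangle Algorithm, Frank--Wolfe Method, Iteration Complexity

\section{Introduction}

Much of convexity theory, as developed for instance by Rockafellar \cite{Rock}, rests on the possibility of placing a hyperplane between two disjoint convex sets. For compact sets, Kalantari \cite{Kal} gave this fact an algorithmic form, extending his treatment of a point and a finite convex hull in \cite{KalCH}. His Triangle Algorithm keeps a point $p$ in one set and a point $p'$ in the other. If either set reaches the orthogonal bisector of $pp'$, it contains a {\it pivot}, which is used to shorten $pp'$. If neither does, the bisector separates the sets.

In this article we give a short proof of the theorem. By this we mean the distance duality \cite[Theorem 2]{Kal} together with the complexity bounds that make it algorithmic \cite[Theorems 5 and 8]{Kal}. The original proof of the duality is already brief, and we only make it more elementary. The main simplification concerns the bounds. In \cite{Kal}, a pivot step is analyzed in four planar configurations. The steps needed to halve the gap are counted, and these counts are summed over all scales. Approximating the distance takes a second kind of step, toward a {\it weak pivot}, with its own case analysis and its own count. Here the two kinds of step differ only in the value of a parameter. A trial step size that always lies in $[0,1]$ disposes of the geometric cases, and one telescoping sum does the counting.

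The tools are classical. Estimating a squared distance along a segment underlies the methods of Frank and Wolfe \cite{FW} and Gilbert \cite{Gilbert}. The idea of following the reciprocal of the squared gap comes from the analysis of von Neumann's algorithm, see Dantzig \cite{Dantzig} and Epelman and Freund \cite{EF}. The same recursion is applied to the Triangle Algorithm in \cite{KZ} and \cite{KalSph}, in the case where one set is the origin, the other is a convex hull of unit vectors, and the pivots satisfy a stronger condition. Filippozzi, Gon\c{c}alves and Santos \cite{FGS} interpret the algorithm for a point and a finite convex hull as an inexact Frank--Wolfe method. They record the inner product form of the pivot condition used below, and quote the iteration bounds from \cite{KalCH}. Accepting any point that passes a threshold is also the principle of the lazy methods of Braun, Pokutta and Zink \cite{BPZ}.

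For two sets, G\"artner and Jaggi \cite{GJ} analyze an extension of Gilbert's algorithm to a pair of polytopes. Braun, Pokutta and Weismantel \cite{BPW} obtain intersection and separation bounds of the same order as Kalantari's, from the convergence theory of cyclic block conditional gradient methods. These algorithms step toward exact linear optimizers, while the theorem to be proved allows arbitrary pivots. Gupta \cite{Gupta} proves linear convergence on polytopes for a variant with other kinds of steps.

The article is arranged as follows. In Section 2, we prove the duality. In Section 3, we prove the estimate for the gap. In Sections 4 and 5, we read off the bounds for Triangle Algorithms I and II, which completes the proof. In Section 6, we consider particular sets and particular pivots. In Section 7, we conclude.

\subsection{Outline}

Throughout, $K,K'\subset\mathbb R^m$ are nonempty, compact and convex, and $d(x,y)=\|x-y\|$ is the Euclidean distance. As in \cite{Kal}, put
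\[
\delta_*=\min\{d(x,x'):x\in K,\ x'\in K'\},\qquad
\rho_*=\max\{\operatorname{diam}K,\operatorname{diam}K'\}.
\]
A {\it pair} is an element $(p,p')$ of $K\times K'$, and its {\it gap} is $\delta=d(p,p')$.

\begin{definition}
A {\it pivot} for the pair $(p,p')$ is a point $v\in K$ with $d(p,v)\ge d(p',v)$, or a point $v'\in K'$ with $d(p',v')\ge d(p,v')$. A pair without a pivot is a {\it witness pair}. Equivalently, $p\ne p'$ and the sets lie strictly on opposite sides of the orthogonal bisector of $pp'$.
\end{definition}

\begin{definition}
Let $\lambda>0$. A point $v\in K$ is a {\it pivot of strength $\lambda$} for $(p,p')$ if
\begin{equation}\label{strength}
2(v-p)^T(p'-p)\ge\lambda\delta^2 .
\end{equation}
The {\it step toward $v$} keeps $p'$ and replaces $p$ by the point of the segment $pv$ nearest to $p'$. When $v$ satisfies (\ref{strength}), we call this a {\it $\lambda$-step}. The same terms apply to $v'\in K'$, with $p$ and $p'$ interchanged.
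\end{definition}

Since $d(p,v)^2-d(p',v)^2=2(v-p)^T(p'-p)-\delta^2$, an ordinary pivot is exactly a pivot of strength $1$. It then also has every smaller strength. We prove the following.

\medskip
\textbf{(i)} The sets meet if and only if every pair has a pivot, and the pivot can be taken to be an extreme point (Theorem \ref{duality}).

\textbf{(ii)} Any sequence of $N$ $\lambda$-steps leaves a gap of at most $4\rho_*/(\lambda\sqrt N)$ (Theorem \ref{gap}).

\textbf{(iii)} Taking $\lambda=1$ gives the bounds for intersection and separation (Theorem \ref{algI}).

\textbf{(iv)} Taking $\lambda=\epsilon$ gives the bound for distance and support (Theorem \ref{algII}).
\medskip

Table \ref{table} compares the step counts. Let $T\ge m$ bound the arithmetic cost of optimizing a linear function over $K$ or $K'$. In either algorithm a run of $N$ steps costs $O(T(N+1))$ operations, so it suffices to count steps.

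\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Intersection & Separation & Distance and support\\
\hline
Kalantari \cite{Kal} & $48/\epsilon^2$ & $192\rho_*^2/\delta_*^2$ &
$O\big(\rho_*^2(\epsilon\delta_*)^{-2}\ln(\rho_*/\delta_*)\big)$\\
\hline
This article & $\lceil16/\epsilon^2\rceil$ & $16\rho_*^2/\delta_*^2$ & $16\rho_*^2(\epsilon\delta_*)^{-2}$\\
\hline
\end{tabular}
\caption{Bounds on the number of steps, for a tolerance $\epsilon\in(0,1)$.}\label{table}
\end{table}

\section{The Separating Hyperplane Theorem}

If $v\in K$ is a pivot of strength $\lambda$ and $0\le t\le1$, then $p+t(v-p)\in K$ and
\begin{equation}\label{square}
d\big(p+t(v-p),p'\big)^2=\delta^2-2t(v-p)^T(p'-p)+t^2d(p,v)^2
\le\delta^2-t\lambda\delta^2+t^2\rho_*^2 .
\end{equation}
The symmetric inequality holds for a pivot in $K'$.

\begin{thm}\label{duality}
{\rm (Distance Duality \cite{Kal})} Let $S\subset K$ and $S'\subset K'$ contain all extreme points of $K$ and $K'$, respectively. Then $K\cap K'\ne\emptyset$ if and only if every pair has a pivot $v\in S$ or a pivot $v'\in S'$.
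\end{thm}

\begin{proof}
If the sets are disjoint, a closest pair has gap $\delta>0$. It has no pivot, because the right side of (\ref{square}) is less than $\delta^2$ for small $t>0$.

Now let $x\in K\cap K'$ and let $(p,p')$ be any pair. By symmetry assume $d(p,x)\ge d(p',x)$. Thus the affine function $f(y)=d(p,y)^2-d(p',y)^2$ has a nonnegative maximum on $K$. Among its maximizers choose $v$ of largest norm. Were $v$ interior to a segment in $K$, both endpoints would be maximizers and one would have larger norm. So $v$ is extreme, and it is a pivot since $f(v)\ge0$.
\end{proof}

\begin{remark}
Negating both sides gives the alternative form \cite[Theorem 3]{Kal}. The use of a closest pair is the classical argument, also followed in \cite{Kal}. The choice of $v$ is the standard way to find an extreme optimizer. It shows that a set containing a pivot contains an extreme one, so the search for pivots may always be confined to $S$ and $S'$.
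\end{remark}

\section{A Theorem on the Decrease of the Gap}

The next theorem is the whole of the convergence analysis.

\begin{thm}\label{gap}
Starting from any pair, perform $N$ $\lambda$-steps, each in either set. Let $\delta_k$ be the gap after $k$ steps. Then
\[
N\lambda^2\delta_N^2\le16\rho_*^2 .
\]
\end{thm}

\begin{proof}
A step never increases the gap, and we may assume $N\ge1$ and $\delta_N>0$. Put $R=\max\{\rho_*,\delta_0\}$. For $k<N$, the Cauchy--Schwarz inequality in (\ref{strength}) gives $0<\lambda\delta_k\le2\rho_*$. Hence
\[
t=\frac{\lambda\delta_k}{2\rho_*}\cdot\frac{\delta_k}{R}\in[0,1],
\qquad t^2\rho_*^2\le t^2\rho_*R=\tfrac12t\lambda\delta_k^2 .
\]
The step selects the best point of the segment, so (\ref{square}) gives $\delta_k^2-\delta_{k+1}^2\ge\frac12t\lambda\delta_k^2=\lambda^2\delta_k^4/(4\rho_*R)$. Dividing by $\delta_k^2\delta_{k+1}^2\le\delta_k^4$, we get
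\begin{equation}\label{recip}
\frac1{\delta_{k+1}^2}-\frac1{\delta_k^2}\ge\frac{\lambda^2}{4\rho_*R}.
\end{equation}
Summing over $k<N$ yields
\[
N\lambda^2\delta_N^2\le4\rho_*R\left(1-\frac{\delta_N^2}{\delta_0^2}\right).
\]
Each iterate stays within $\rho_*$ of its starting point, so $\delta_0-\delta_N\le2\rho_*$. The last factor is thus at most $2(\delta_0-\delta_N)/\delta_0\le4\rho_*/\delta_0$, and it is also at most $1$. Its product with $R$ is therefore at most $4\rho_*$.
\end{proof}

\section{Triangle Algorithm I: Intersection and Separation}

The first algorithm of \cite{Kal} steps toward pivots for as long as they exist. It may be interrupted once the gap is small enough.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Triangle Algorithm I} (input: any pair $(p,p')$)

{\bf Step 1.} If $p=p'$, or if the pair has no pivot, output it and stop.

{\bf Step 2.} Choose any pivot, in either set, and step toward it. Go to Step 1.
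\end{minipage}}
\end{center}

By (\ref{strength}), one linear optimization over each set finds a pivot or shows that there is none.

\begin{thm}\label{algI}
(i) If $\delta_*=0$ and $\epsilon>0$, Triangle Algorithm I reaches a pair with $d(p,p')\le\epsilon\rho_*$ within $\lceil16/\epsilon^2\rceil$ steps.

(ii) If $\delta_*>0$, it outputs a witness pair within $16\rho_*^2/\delta_*^2$ steps.
\end{thm}

\begin{proof}
Theorem \ref{gap} with $\lambda=1$ gives $N\delta_N^2\le16\rho_*^2$ after $N$ steps. In (i) there is no witness pair, by Theorem \ref{duality}. So either the algorithm stops earlier with $p=p'$, or we may take $N=\lceil16/\epsilon^2\rceil$. For (ii), use $\delta_N\ge\delta_*$.
\end{proof}

\begin{remark}
This proves \cite[Theorem 5]{Kal}. Definition 1 of \cite{Kal} asks instead for $\delta\le\epsilon d(p,v)$ with some $v\in K$, or $\delta\le\epsilon d(p',v')$ with some $v'\in K'$. This follows from (i) with $\epsilon/2$ in place of $\epsilon$, since in a compact set of diameter $\rho_*$ every point is at distance at least $\rho_*/2$ from some point of the set.
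\end{remark}

\section{Triangle Algorithm II: Distance and Support}

Let $\delta_*>0$ and $\epsilon\in(0,1)$. Given a pair, put $u=(p'-p)/\delta$. Let $v$ maximize $u^Tx$ over $K$, and let $v'$ minimize it over $K'$. Denote by $H,H'$ the hyperplanes through $v,v'$ orthogonal to $pp'$. They support $K$ and $K'$, respectively. Following \cite{Kal}, define
\[
E_v=u^T(v-p),\qquad E_{v'}=u^T(p'-v'),\qquad E=E_v+E_{v'} .
\]
By (\ref{strength}), $v$ is a pivot of strength $\lambda$ exactly when $E_v\ge\lambda\delta/2$, and likewise for $v'$. For all $x\in K$ and $x'\in K'$ we have $d(x,x')\ge u^T(x'-x)\ge u^T(v'-v)=\delta-E$. Hence
\begin{equation}\label{sandwich}
\delta-E\le\delta_*\le\delta .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Triangle Algorithm II} (input: a witness pair $(p,p')$ and $\epsilon$)

{\bf Step 1.} Compute $v$ and $v'$. If $E\le\epsilon\delta$, output $(p,p')$ and $(H,H')$ and stop.

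{\bf Step 2.} If $E_v>\epsilon\delta/2$, step toward $v$. Otherwise step toward $v'$.

{\bf Step 3.} Run Triangle Algorithm I to regain a witness pair. Go to Step 1.
\end{minipage}}
\end{center}

\begin{thm}\label{algII}
Triangle Algorithm II makes at most $16\rho_*^2/(\epsilon\delta_*)^2$ steps, including those inside all calls to Triangle Algorithm I. It outputs a witness pair and supporting hyperplanes $H,H'$ that bound disjoint halfspaces containing $K,K'$, with
\[
d(p,p')-\delta_*\le\epsilon\,d(p,p'),\qquad \delta_*-d(H,H')\le\epsilon\,d(p,p').
\]
\end{thm}

\begin{proof}
In Step 2 we have $E_v+E_{v'}>\epsilon\delta$, so the point chosen is a pivot of strength $\epsilon$. So is every pivot used in Step 3, since $\epsilon<1$. The entire run thus consists of $\epsilon$-steps, and Theorem \ref{gap} with $\delta_N\ge\delta_*$ bounds their number. At termination $u^T(v'-v)=\delta-E\ge(1-\epsilon)\delta>0$. The halfspaces are therefore disjoint, $d(H,H')=\delta-E$, and both inequalities follow from (\ref{sandwich}).
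\end{proof}

\begin{remark}
In \cite[Theorem 8]{Kal} a bound of this order is obtained when one set is a single point. The general bound there has an additional factor $\ln(\rho_*/\delta_*)$, which presupposes $\delta_*<\rho_*$, and it is also stated with the factor $\ln(\delta_0/\delta_*)$. That form follows too. Indeed, in this range $R\le\delta_*+2\rho_*\le3\rho_*$, and summing (\ref{recip}) gives
\[
N\epsilon^2\delta_*^2\le12\rho_*^2\,(1-\delta_*^2/\delta_0^2)\le24\rho_*^2\ln(\delta_0/\delta_*).
\]
\end{remark}

\begin{remark}
Our tests measure the errors against $\epsilon\delta$, as do the specification of the problem and the analysis in \cite[Definitions 3 and 5, Theorem 7]{Kal}. The pseudocode there has $\epsilon d(p,v)$ and $\epsilon d(p',v')$ instead, which does not ensure the specified accuracy. For example, let $K$ be the triangle with vertices $p=(0,10)$, $(0,7)$ and $v=(40,6)$, let $K'=\{(0,0)\}$, and let $\epsilon=1/10$. We have a witness pair with $E=4\le\epsilon d(p,v)$, although $\delta-\delta_*\ge3>\epsilon\delta$.
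\end{remark}

\section{Complexity in Special Cases}

Nothing in this section is needed for the preceding proofs.

\subsection{The Case of Polytopes}

If the sets are convex hulls of $n$ and $n'$ given points, then $T=O(m(n+n'))$. If they are given by linear inequalities, $T$ is the cost of one linear program. The corresponding operation counts follow from Table \ref{table}.

\subsection{The Case of the Weakest Pivots}

With arbitrary pivots and unrestricted dimension, Theorem \ref{gap} is optimal up to its constant.

\begin{prop}
For each $\lambda\in(0,1]$ and $N\ge1$ there are sets in $\mathbb R^{N+1}$ with $\rho_*\le2$, and a sequence of $N$ $\lambda$-steps, for which $\delta_N^2=\delta_*^2=4/(4+N\lambda^2)$.
\end{prop}

\begin{proof}
Let $e_0,\dots,e_N$ be the standard basis and $\mu=\lambda/2$. Define
\[
z_k=e_0+\mu(e_1+\dots+e_k),\qquad p_k=z_k/\|z_k\|^2,\qquad v_k=(1-\mu)p_{k-1}+e_k .
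\]
Take $K=\operatorname{conv}\{p_0,v_1,\dots,v_N\}$ and $K'=\{0\}$. These points have nonnegative coordinates and squared norm at most $2$, so $\rho_*\le2$. The point $v_k$ satisfies (\ref{strength}) with equality for the pair $(p_{k-1},0)$. The segment $p_{k-1}v_k$ contains $p_k$, at the parameter $t=\mu/\|z_k\|^2$. It lies in the hyperplane $z_k^Tx=1$, whose point nearest the origin is $p_k$. So the step toward $v_k$ leads from $p_{k-1}$ to $p_k$. Finally, $K$ lies in the hyperplane $z_N^Tx=1$, whence $\delta_*^2=\|p_N\|^2=1/(1+N\mu^2)$.
\end{proof}

\subsection{The Case of the Strongest Pivots}

A greedy choice improves the dependence on $\epsilon$ from $1/\epsilon^2$ to $1/\epsilon$. For two polytopes this rate is due to G\"artner and Jaggi \cite{GJ}. It also follows quickly from (\ref{recip}).

\begin{prop}
Let $\delta_*>0$ and $\epsilon\in(0,1)$. Starting from any pair, step toward $v$ if $E_v\ge E_{v'}$ and toward $v'$ otherwise, until $\max\{E_v,E_{v'}\}\le\epsilon\delta/2$. This takes at most $36\rho_*(2\rho_*+\delta_*)/(\epsilon\delta_*^2)$ steps, and the final pair and hyperplanes have the properties listed in Theorem \ref{algII}.
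\end{prop}

\begin{proof}
At termination there is no pivot and $E\le\epsilon\delta$, which gives the listed properties. Suppose $N\ge1$ steps are made. For $k<N$, the step from the $k$th pair has strength $\lambda_k=2\max\{E_v,E_{v'}\}/\delta_k>\epsilon$. Put $w_k=\epsilon+1-\delta_*^2/\delta_k^2\ge\epsilon$. By (\ref{sandwich}),
\[
w_k\le\epsilon+2(\delta_k-\delta_*)/\delta_k\le\epsilon+2E/\delta_k\le3\lambda_k\qquad(k<N).
\]
Inequality (\ref{recip}) concerns a single step, so it holds with $\lambda=\lambda_k$. It gives $w_k-w_{k+1}\ge cw_k^2$, where $c=\delta_*^2/(36\rho_*R)$. Thus $1/w_{k+1}-1/w_k\ge c$, and $Nc\le1/w_N\le1/\epsilon$. It remains to use $R\le2\rho_*+\delta_*$.
\end{proof}

\section{Conclusions}

Once pivots are graded by strength, both Triangle Algorithms are sequences of steps of one kind, and each step raises $1/\delta^2$ by at least a fixed amount. This accounts for the bounds on intersection, separation, distance and support together. The proof of Theorem \ref{gap} uses neither compactness nor finite dimension. Consequently, any two nonempty bounded convex sets at positive distance in a real inner product space have a witness pair, even when they have no closest pair, and it is reached within $16\rho_*^2/\delta_*^2$ steps. Section 6.2 shows that the best constant in Theorem \ref{gap} lies between $1$ and $16$. We have not tried to determine it.

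\end{document}
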